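# Interpretable DNFs as Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-DNF whose literal-term graph has no induced matching with more than $k$ edges can justify each of its decisions with $k$ features. This criterion, due to Cooper, Bousdira and Carbonnel, covers their nested $k$-DNFs and admits classifiers that require decision trees of depth $k^2$. We ask how much of this advantage over trees remains when a small error is tolerated. Under the uniform distribution, only a constant factor remains: a tree of depth $O(k)$ agrees with the DNF on all but a fraction $e^{-k}$ of the inputs. More generally, depth $O(k/\delta)$ suffices whenever each feature, given all the others, takes each value with probability at least $\delta$. This is optimal for $\delta\ge(\ln k)/k$. In contrast, some classifiers with explanations of size $k$ require depth $\Omega(k^2/\log^2k)$ even approximately. We also show that, under the criterion, an exact tree needs $2^{k(\log k)^{2-o(1)}}$ leaves in the worst case.

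## 1 Introduction

An abductive explanation of a decision is a minimal set of features whose values force that decision [13, 18]. Cooper, Bousdira and Carbonnel [7] call a classifier interpretable when all its decisions have small explanations, and they look for interpretable models that can compete with decision trees. Their main tool is a condition on the graph that joins each term of a $k$-DNF to its literals. If the induced matchings of this graph have at most $k$ edges, then every decision has an explanation of size at most $k$. Their nested $k$-DNFs are a special case.

Formulas satisfying this criterion may require trees of depth $k^2$ [7], which is the maximum for classifiers with explanations of size $k$ [2]. Yet the experiments in [7] find similar accuracy for nested $k$-DNFs and trees of depth $k$, and the authors ask whether more general families can do better. The obvious candidate is the family of all formulas satisfying the criterion. In this paper, we ask *how far these formulas really are from decision trees*. We show that, unless some feature can become almost certain given the others, they are approximated very closely by trees of depth $O(k)$.

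The size $b$ of a largest induced matching has been studied under other names. It is the VC dimension of the family of unions of terms [12], and a centred version of the star number [11]. Random sampling in the style of Clarkson [5] eliminates a constant fraction of the literals with $O(b)$ tests on a uniform input. For $n$ features this leads to $O(b\log n)$ tests. We remove the dependence on $n$ by showing that $O(b)$ well-chosen tests reduce $b$ itself by a constant factor. To our knowledge, no bound linear in $b$ was known.

Section 2 fixes notation. In Section 3, we prove the main theorem, which holds for terms of any size and for correlated features. In Section 4, we show that it is optimal and that it fails badly for general interpretable classifiers. Finally, Section 5 considers exact simulation and determines the number of leaves required, up to a factor $\log\log k$ in the exponent.

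## 2 Preliminaries

We use the notation of [7]. A classifier $\kappa:\{0,1\}^n\to\{0,1\}$ is *$k$-AXp-interpretable* if every input has a set of at most $k$ features whose values determine the value of $\kappa$. A term is viewed as a consistent set of literals, and $L(D)$ is the set of literals occurring in a DNF $D$. For a consistent set of literals $Q$, the formula $D[Q]$ has a term $t\setminus Q$ for each term $t$ of $D$ that is not falsified by $Q$. For a vector $q$ indexed by literals, we write $q(W)=\sum_{l\in W}q_l$.

**Definition 1.** A set $U\subseteq L(D)$ is *independent* in $D$ if each $l\in U$ has a *witness*, that is, a term $t$ of $D$ with $t\cap U=\{l\}$. The maximum size of an independent set is denoted by $\mathrm{mim}(D)$.

Pairing literals with their witnesses gives exactly the induced matchings of the literal-term graph. The criterion [7, Lemma 2] thus says that a $k$-DNF with $\mathrm{mim}(D)\le k$ is $k$-AXp-interpretable. A set that is independent in $D[Q]$ is independent in $D$, with witnesses that are not falsified by $Q$. In particular, $\mathrm{mim}(D[Q])\le \mathrm{mim}(D)$.

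For $Z\subseteq L(D)$, let $R(Z)$ be the union of the terms of $D$ that are disjoint from $Z$. Once the literals of $Z$ are known to be false, only those of $R(Z)$ can matter. Observe that $R(Z)\cap Z=\emptyset$ and that $R(Z)$ shrinks as $Z$ grows. The following fact is standard for closure systems [12].

**Lemma 1.** *Every $Z\subseteq L(D)$ has a subset $B$ with $|B|\le \mathrm{mim}(D)$ and $R(B)=R(Z)$.*

*Proof.* Take a minimal $B\subseteq Z$ with $R(B)=R(Z)$. For $l\in B$ we have $R(B\setminus\{l\})\ne R(B)$, so some term meets $B$ exactly in $l$. Hence $B$ is independent. ∎

**Definition 2.** A decision tree $\mathcal T$ *evaluates* $D$ if the tests on each root-to-leaf path determine the truth value of every term of $D$. We denote by $d_{\mathcal T}(x)$ the number of tests made on input $x$.

With suitable leaf labels, such a tree computes $D$, its complement, or any other function of its terms, such as a weighted vote.

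**Definition 3.** Let $0<\delta\le1/2$. A distribution on $\{0,1\}^n$ is *$\delta$-smooth* if, given any values of the other features, each feature takes each of its two values with probability at least $\delta$.

These are the locally smooth distributions of [3]. The uniform distribution is $\frac12$-smooth. An arbitrary distribution becomes $\delta$-smooth if each feature is flipped independently with probability $\delta$. By averaging, the bound in Definition 3 also holds given only some of the other features. Moreover, fixing some features leaves a $\delta$-smooth distribution on the rest.

**Example 1.** A nested $k$-DNF is built from a $k\times k$ matrix of literals, each term being a union of initial segments of rows, of total length at most $k$ [7]. It can be evaluated by reading each row up to its first false literal. This tree has at most $(k+1)^k$ leaves. Under a $\delta$-smooth distribution, each test ends the current row with probability at least $\delta$, so the expected number of tests is at most $k/\delta$.

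## 3 Small induced matchings imply shallow trees

In this section, we show that the bound $k/\delta$ of Example 1 holds, up to a constant factor, for every formula with small induced matchings. Such a formula need not have anything resembling rows, so the difficulty lies in deciding which features to test.

**Theorem 1.** *Let $D$ be a DNF and let $\mu$ be a $\delta$-smooth distribution. There is a decision tree $\mathcal T$ that evaluates $D$ and satisfies*
$$\mathbb E_{x\sim\mu}\exp\Big(\frac{\delta}{150}\,d_{\mathcal T}(x)\Big)\ \le\ e^{\mathrm{mim}(D)}.$$

The proof uses three lemmas, in which $b=\mathrm{mim}(D)$. The first says that a random set of false literals leaves little weight behind. Its proof, a comparison with a sample of half the density, is a classical argument in geometric sampling [4, 6].

**Lemma 2.** *Let $Z$ contain each $l\in L(D)$ independently with probability $p_l$. Then $\mathbb E\,e^{p(R(Z))/2}\le2^b$.*

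*Proof.* Fix $W\subseteq L(D)$. We have $R(Z)=W$ if and only if $Z\cap W=\emptyset$ and $R(Z\setminus W)=W$. These two events are independent, so
$$\Pr[R(Z)=W]=\Pr[R(Z\setminus W)=W]\prod_{l\in W}(1-p_l).$$
Let $Z'$ be obtained by keeping each element of $Z$ independently with probability $1/2$. The same identity holds for $Z'$, with $p_l/2$ in place of $p_l$.

Suppose that $R(Z\setminus W)=W$. By Lemma 1, some $B\subseteq Z\setminus W$ of size at most $b$ has $R(B)=W$. With probability at least $2^{-b}$ all of $B$ is kept. In that case $B\subseteq Z'\setminus W\subseteq Z\setminus W$, and hence $R(Z'\setminus W)=W$. In addition,
$$(1-p_l)e^{p_l/2}\le(1-p_l/2)^2e^{p_l/2}\le1-p_l/2.$$
It follows that $e^{p(W)/2}\Pr[R(Z)=W]\le2^b\Pr[R(Z')=W]$. Summing over $W$ completes the proof. ∎

For $S\subseteq L(D)$ and an input $x$, let $F(S,x)$ be the set of literals of $S$ that are false at $x$. Let $Q(S,x)$ be the outcome of testing the features that occur in $S$, that is, the set of literals over these features that are true at $x$.

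For $q\in[0,1]^{L(D)}$, we denote by $\mathbb P_q$ the following distribution on pairs $(S,x)$, and by $\mathbb E_q$ its expectation. The input $x$ is drawn from $\mu$. Independently of $x$ and of each other, the literals $l$ are put in $S$ with probabilities $q_l$.

**Lemma 3.** *For every $q$, we have $\mathbb E_q\exp\big(\frac\delta4\,q(R(F(S,x)))\big)\le2^b$.*

*Proof.* Write $F=F(S,x)$. We mark some positive literals that are false at $x$. For $i=1,\ldots,n$, let $\rho_i\ge\delta$ be the probability that $x_i=0$ given $x_1,\ldots,x_{i-1}$. If $x_i=0$, mark the literal $x_i$ with probability $\delta/\rho_i$, using fresh randomness. Given the earlier features and marks, this literal is marked with probability exactly $\delta$. The marks are therefore independent.

Let $Z$ be the set of marked literals in $S$. Let $q^+$ agree with $q$ on positive literals and be zero on negative ones. Then $Z$ contains each $l$ independently with probability $\delta q_l^+$. Since $Z\subseteq F$, we have $R(F)\subseteq R(Z)$, and Lemma 2 gives
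$$\mathbb E_q\exp\big(\tfrac\delta2\,q^+(R(F))\big)\le2^b.$$
By symmetry, the same holds for $q^-=q-q^+$. The lemma follows from the Cauchy–Schwarz inequality. ∎

The next lemma is the heart of the proof. We sample each literal in proportion to its chance of belonging to a largest independent set that survives the sample. This definition is circular, and a fixed point resolves it. The independent sets left by two separate samples can then be almost entirely merged, so they cannot both be large.

**Lemma 4.** *Let $b\ge1$ and $\theta=\delta/150$. There is a non-empty set $S\subseteq L(D)$ such that*
$$\mathbb E_{x\sim\mu}\exp\big(\theta|S|+\mathrm{mim}(D[Q(S,x)])\big)<e^b.$$

*Proof.* For every pair $(S,x)$, fix a maximum independent set $U$ of $D[Q(S,x)]$, and write $R$ for $R(F(S,x))$. Then $|U|\le b$ and $U\cap S=\emptyset$. Each literal of $U$ has a witness in $D$ that is not falsified by $Q(S,x)$. This witness is disjoint from $F(S,x)$, so it is contained in $R$. In particular, $U\subseteq R$.

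We claim that if $(U,R)$ and $(U',R')$ arise from any two pairs, then
$$|U\setminus R'|+|U'\setminus R|\le b.\tag{1}$$
The two sets are disjoint because $U\subseteq R$. The witness of $l\in U\setminus R'$ meets $U$ only in $l$, and it avoids $U'\setminus R$ because it is contained in $R$. The same reasoning applies to $l\in U'\setminus R$. The union of the two sets is therefore independent in $D$, which proves (1).

We now choose $q$. Let $M(q)=\mathbb E_q\,e^{2|U|}\ge1$. Let $\mathbb P^*_q$ be the distribution with density $e^{2|U|}/M(q)$ with respect to $\mathbb P_q$, and note that this density is at most $e^{2b}$. Define
$$\pi_l(q)=\mathbb P_q^*[l\in U].$$
This is a ratio of polynomials in $q$ whose denominator is at least $1$, so it is continuous on $[0,1]^{L(D)}$. By Brouwer's fixed point theorem, there exists $q$ such that
$$q_l=\min\big(1,\ 48\,\pi_l(q)/\delta\big)\qquad\text{for all }l\in L(D).$$
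If $q_l=1$, then $l\in S$ with probability $1$. This gives $\pi_l(q)=0$ and hence $q_l=0$, a contradiction. Thus $q=48\pi/\delta$, where $\pi=\pi(q)$.

Write $\mathbb E^*$ for expectation under $\mathbb P_q^*$, and let $m=\mathbb E^*|U|=\sum_l\pi_l$. By Jensen's inequality, the bound on the density and Lemma 3,
$$12\,\mathbb E^*\pi(R)=\mathbb E^*\big[\tfrac\delta4\,q(R)\big]\le\ln\mathbb E^*e^{\delta q(R)/4}\le\ln(e^{2b}2^b)\le3b.$$
Draw two pairs independently from $\mathbb P_q^*$. Each summand in (1) then has expectation $m-\mathbb E^*\pi(R)\ge m-b/4$. Hence $2(m-b/4)\le b$, that is, $m\le3b/4$.

It remains to return to $\mathbb P_q$. By Jensen's inequality, $1/M(q)=\mathbb E^*e^{-2|U|}\ge e^{-2m}$, so
$$\mathbb E_q\,e^{2|U|}\le e^{3b/2}.$$
Furthermore, $\sum_lq_l=48m/\delta\le36b/\delta$ and $e^{2\theta}-1\le2\theta/(1-2\theta)\le\delta/74$, so
$$\mathbb E_q\,e^{2\theta|S|}=\prod_l\big(1+q_l(e^{2\theta}-1)\big)\le e^{36b/74}<e^{b/2}.$$
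The Cauchy–Schwarz inequality gives $\mathbb E_q\,e^{\theta|S|+|U|}<e^b$. Since $S$ and $x$ are independent under $\mathbb P_q$, some fixed $S$ satisfies the required inequality. This set is non-empty, because $S=\emptyset$ gives exactly $e^b$. ∎

*Proof of Theorem 1.* We proceed by induction on $|L(D)|$, for all $\delta$-smooth distributions at once. If $L(D)$ is empty, a single leaf evaluates $D$. Otherwise $b\ge1$, and we begin by testing the features that occur in the set $S$ of Lemma 4. This takes at most $|S|$ tests.

For each outcome $Q$, the formula $D[Q]$ has fewer literals than $D$, and the conditional distribution of the remaining features is $\delta$-smooth. We continue with the tree given by the induction hypothesis. The resulting tree $\mathcal T$ evaluates $D$, and
$$\mathbb E\,e^{\theta d_{\mathcal T}(x)}\le\mathbb E\big[e^{\theta|S|}\,e^{\mathrm{mim}(D[Q(S,x)])}\big]<e^b.\qquad∎$$

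**Corollary 1.** *Let $\mathrm{mim}(D)\le k$, let $\mu$ be $\delta$-smooth and let $0<\varepsilon<1$. Then $D$ can be evaluated with at most $150k/\delta$ tests on average. Moreover, some decision tree of depth at most*
$$\frac{150}{\delta}\Big(k+\ln\frac1\varepsilon\Big)$$
*agrees with $D$ with probability at least $1-\varepsilon$.*

*Proof.* Take the tree of Theorem 1. The first statement follows from Jensen's inequality. By Markov's inequality, $\Pr[d_{\mathcal T}(x)>d]\le e^{k-\delta d/150}$. For the second statement, cut the tree at the stated depth and label the new leaves arbitrarily. ∎

Whatever the true labels of the data, the accuracy of this tree is within $\varepsilon$ of the accuracy of $D$.

Theorem 1 also gives an algorithmic meaning to $\mathrm{mim}(D)$ for every monotone formula. Let $c(D)$ be the least expected number of tests with which $D$ can be evaluated under the uniform distribution.

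**Corollary 2.** *If all literals of $D$ are positive, then $\mathrm{mim}(D)\le\max_Qc(D[Q])\le300\,\mathrm{mim}(D)$.*

*Proof.* The upper bound follows from Corollary 1. For the lower bound, let $U$ be a maximum independent set and $Q=L(D)\setminus U$. Each literal of $U$ is then a term of $D[Q]$, so it must be tested. ∎

## 4 Limits of shallow trees

In this section, we show that Corollary 1 is optimal up to a constant factor, and that short explanations alone do not imply it. Both examples have the form
$$\kappa_{a,w,r}=\bigvee_{i=1}^a\ \bigwedge_{j=1}^w\ \bigvee_{h=1}^rx_{ijh},$$
where all features are distinct. A positive decision is explained by $w$ features and a negative decision by $ar$ features. If $r=1$ and $a,w\le k$, this is a nested $k$-DNF [7, Example 4].

We use an inequality of O'Donnell, Saks, Schramm and Servedio [17, Theorem 3.2]. Let $x,y$ be drawn independently from a product distribution, and let $x^{(i)}$ be $x$ with feature $i$ redrawn. For every decision tree $\mathcal T$ and every classifier $\kappa$,
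$$\Pr[\mathcal T(x)\ne\kappa(y)]-\Pr[\mathcal T(x)\ne\kappa(x)]\ \le\ \sum_i\Pr[\mathcal T\text{ tests }x_i]\,\Pr[\kappa(x)\ne\kappa(x^{(i)})].\tag{2}$$

**Proposition 1.** *Let $k\ge2$.*

*(i) For $(\ln k)/k\le\delta\le1/2$, there are a nested $k$-DNF and a $\delta$-smooth distribution for which every tree with error at most $1/8$ has depth at least $k/(16\delta)$.*

*(ii) There is a $k$-AXp-interpretable classifier for which every tree with error at most $1/8$ under the uniform distribution has depth $\Omega(k^2/\log^2k)$.*

*Proof.* Let each feature be $0$ independently with probability $p\le1/2$, and put $\gamma=p^r$. Suppose that $2\le a\le k$ and $\gamma\ge(\ln k)/k$. Let $w$ be the least integer such that $(1-\gamma)^w\le1/a$. Then $w\le k$.

Each conjunction of $\kappa=\kappa_{a,w,r}$ is true with probability between $1/(2a)$ and $1/a$. Hence $1/4\le\Pr[\kappa=0]\le e^{-1/2}$, and both classes have probability at least $1/4$. If $\mathcal T$ has error at most $1/8$, the left-hand side of (2) is therefore at least $1/8$.

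Redrawing a feature changes $\kappa$ only if that feature changes, the other $r-1$ features of its clause are $0$, and the other $w-1$ clauses of its conjunction are true. This has probability
$$2p(1-p)\,p^{r-1}(1-\gamma)^{w-1}\le2\gamma(1-\gamma)^w\le2\gamma/a.$$
By (2), the depth of $\mathcal T$ is at least $a/(16\gamma)$.

For (i), take $p=\delta$, $r=1$ and $a=k$. For (ii), we may assume that $k$ is large. Take $p=1/2$, $r=\lfloor\log_2(k/\ln k)\rfloor$ and $a=\lfloor k/r\rfloor$. Then $ar\le k$ and $(\ln k)/k\le\gamma\le2(\ln k)/k$. ∎

It follows that the induced matching criterion misses some interpretable classifiers by an almost quadratic margin, even when errors are allowed.

**Corollary 3.** *There is a $k$-AXp-interpretable classifier $\kappa$ such that every DNF $D$ agreeing with $\kappa$, or with $\overline\kappa$, on at least $15/16$ of the inputs has $\mathrm{mim}(D)=\Omega(k^2/\log^2k)$.*

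*Proof.* Take the classifier of Proposition 1(ii). Applied to $D$ with $\varepsilon=1/16$, Corollary 1 gives a tree of depth at most $300(\mathrm{mim}(D)+\ln16)$. After complementing its leaves if necessary, this tree has error at most $1/8$ for $\kappa$. ∎

## 5 The size of exact trees

The experiments of [7] also compare the number of terms of a DNF with the number of leaves of a tree. In this section, we study how many leaves are needed when no error is allowed. The general bound $k^2$ on depth gives $2^{k^2}$ leaves. Under the criterion far fewer suffice, although more are needed than for nested $k$-DNFs.

**Theorem 2.** *(i) Every $k$-DNF $D$ with $\mathrm{mim}(D)\le k$ is evaluated by a decision tree with $2^{O(k\log^2k)}$ leaves.*

*(ii) For all large $k$, there is a monotone $k$-DNF $D$ with $\mathrm{mim}(D)\le k$ and at most $k^{3/2}$ terms such that every decision tree computing $D$ has $2^{\Omega(k\log^2k/\log\log k)}$ leaves.*

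For (i), we use Gilmer's theorem [10] with the constant of [1]. It states that in a finite union-closed family with a non-empty member, some element belongs to at least a fraction $(3-\sqrt5)/2>1/3$ of the members. Repeatedly querying such an element is the strategy used by Devale, Phillips and Ramaswami [8] for self-directed learning with one-sided feedback. Bounding a tree by limiting the number of answers of one kind is also a known technique [9, 15].

*Proof of (i).* In a minimal set of terms covering $L(D)$, each term has a literal that is in none of the others. These literals form an independent set, so the cover has at most $k$ terms and $|L(D)|\le k^2$.

Let $N(D)$ be the number of distinct unions of terms of $D$, including the empty union. Every such union $W$ equals $R(L(D)\setminus W)$. By Lemma 1, it equals $R(B)$ for some $B$ of size at most $k$. Hence $N(D)\le(k^2+1)^k$.

While the current formula $D'$ has a literal, choose a literal $l$ that belongs to at least a third of its unions, and test it. For either outcome $Q$, every union of $D'[Q]$ has the form $W\setminus Q$, where $W$ is a union of $D'$ containing no literal falsified by $Q$. So $N$ never increases, and it is multiplied by at most $2/3$ when $l$ is false.

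Each path therefore has length at most $k^2$ and contains at most $f=\log_{3/2}N(D)=O(k\log k)$ false answers. The positions of these answers determine the leaf, so there are at most $(k^2+1)^f$ leaves. ∎

For (ii), we need formulas with induced matchings of constant size that have no trees of polynomial size. Superpolynomial gaps between tree size and the combined DNF and CNF size were first obtained in [14]. In a related direction, Kuhlmann [16] showed that the VC dimension of an intersection-closed class does not bound its self-directed learning complexity. Our construction is based on permutations.

A *word* is a non-empty sequence of distinct elements of $\{1,\ldots,h\}$, and its *colour* is its last entry. There are fewer than $3\cdot h!$ words. A permutation $\sigma$ of $\{1,\ldots,h\}$, viewed as a sequence, *omits* a word $s$ if the part of $\sigma$ that precedes the colour of $s$ is a prefix of $s$.

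Give each word its own non-empty *block* of features, the blocks being disjoint. The *permutation DNF of order $h$* on these blocks has one term for each $\sigma$. This term is the conjunction of all features in the blocks of the words that $\sigma$ does not omit.

**Lemma 5.** *Every permutation DNF $D$ has $\mathrm{mim}(D)\le6$.*

*Proof.* Features of the same block occur in the same terms. An independent set of size $7$ would therefore give words $s_1,\ldots,s_7$ and permutations $\sigma_1,\ldots,\sigma_7$ such that $\sigma_j$ omits $s_i$ if and only if $i\ne j$.

No three of these words have the same colour. Indeed, suppose that $s_1,s_2,s_3$ have colour $c$, and let $P_j$ be the part of $\sigma_j$ preceding $c$. Both $P_1$ and $P_2$ are prefixes of $s_3$, so we may assume that $P_1$ is a prefix of $P_2$. As $P_2$ is a prefix of $s_1$, so is $P_1$. Then $\sigma_1$ omits $s_1$, a contradiction.

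Let $\Gamma$ be the set of colours of the seven words. Let $\tau_j$ be the shortest prefix of $\sigma_j$ whose last entry is in $\Gamma$, and call this entry $a_j$. If $i\ne j$ and $s_i$ does not have colour $a_j$, then $\tau_j$ is a prefix of $s_i$. It is then the shortest prefix of $s_i$ whose last entry is in $\Gamma$.

For each $j$, these conditions on $i$ exclude at most three indices. Hence, for any $j$ and $j'$, some $i$ is admissible for both, and $\tau_j=\tau_{j'}$. All seven permutations thus begin with the same sequence, ending in some $a\in\Gamma$. A word $s_i$ of colour $a$ is then omitted by all of them or by none, a contradiction. ∎

Let $\Lambda(\kappa)$ be the least number of leaves labelled $0$ in a tree computing $\kappa$. Fixing features cannot increase $\Lambda$.

**Lemma 6.** *If $\kappa_1$ and $\kappa_2$ are defined on disjoint sets of features, then $\Lambda(\kappa_1\vee\kappa_2)\ge\Lambda(\kappa_1)\Lambda(\kappa_2)$.*

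*Proof.* We use induction on the number of features. The claim is immediate if $\kappa_1\vee\kappa_2$ is constant. Otherwise, we may assume that the root of an optimal tree tests a feature $y$ of $\kappa_1$. Applying the induction hypothesis to its two subtrees,
$$\Lambda(\kappa_1\vee\kappa_2)\ge\big(\Lambda(\kappa_1|_{y=0})+\Lambda(\kappa_1|_{y=1})\big)\Lambda(\kappa_2)\ge\Lambda(\kappa_1)\Lambda(\kappa_2).\qquad∎$$

**Lemma 7.** *If $D$ is a permutation DNF of order $h\ge2$ whose blocks all have size at least $u\ge1$, then $\Lambda(D)\ge\binom{h+u-3}{h-2}$.*

*Proof.* The one-letter word $c$ is omitted only by the permutations that begin with $c$. Hence all terms are non-empty and $D$ is not constant. This settles the cases $h=2$ and $u=1$.

For $h\ge3$ and $u\ge2$, we use induction on $h+u$. Let the root of an optimal tree test a feature $y$, in the block of a word of colour $c$. The subtree for $y=1$ computes a permutation DNF of order $h$ with blocks of size at least $u-1$.

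In the subtree for $y=0$, set to $0$ the blocks of all words of colour $c$. Set to $1$ the blocks of all other words that do not begin with $c$. If $\sigma$ does not begin with $c$, its term contains the block of the word $c$ and becomes false. If $\sigma=c\sigma'$, then $\sigma$ omits every word of colour $c$, so its term survives.

The unassigned blocks are those of the words $cs$, where $s$ is a word avoiding $c$. Moreover, $c\sigma'$ omits $cs$ if and only if $\sigma'$ omits $s$. What remains is therefore a permutation DNF of order $h-1$ with blocks of size at least $u$. Thus
$$\Lambda(D)\ge\binom{h+u-4}{h-2}+\binom{h+u-4}{h-3}=\binom{h+u-3}{h-2}.\qquad∎$$

*Proof of Theorem 2(ii).* Let $h$ be the largest integer with $3\cdot h!\le\sqrt k$, so that $h=\Theta(\log k/\log\log k)$. A permutation DNF of order $h$ with blocks of size $u=\lfloor\sqrt k\rfloor$ has at most $k$ features and at most $\sqrt k$ terms.

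Let $D$ be the disjunction of $\lfloor k/6\rfloor$ copies of this formula on disjoint features. An independent set of $D$ is a union of independent sets of the copies, so $\mathrm{mim}(D)\le k$ by Lemma 5. By Lemmas 6 and 7,
$$\Lambda(D)\ge(u/h)^{(h-2)\lfloor k/6\rfloor}=2^{\Omega(k\log^2k/\log\log k)}.\qquad∎$$

Lemma 6 also settles the two neighbouring families. A conjunction of $k$ features has $\Lambda=k$, so the nested $k$-DNF $\kappa_{k,k,1}$ needs at least $k^k$ leaves. A conjunction of $w$ disjoint clauses of size $2$ has $\Lambda\ge2^{w-1}$, since both subtrees of the root can be restricted to a conjunction of $w-1$ such clauses. The $k$-AXp-interpretable classifier $\kappa_{\lfloor k/2\rfloor,k,2}$ therefore needs $2^{\Omega(k^2)}$ leaves. Table 1 collects our bounds.

| Family | Exact depth | Approximate depth | Exact number of leaves |
|---|---|---|---|
| Nested $k$-DNFs | $k^2$ | $\Theta(k)$ | $2^{\Theta(k\log k)}$ |
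| $k$-DNFs with $\mathrm{mim}\le k$ | $k^2$ | $\Theta(k)$ | $2^{k(\log k)^{2-o(1)}}$ |
| $k$-AXp-interpretable classifiers | $k^2$ | $k^{2-o(1)}$ | $2^{\Theta(k^2)}$ |

*Table 1: Worst-case cost of conversion to a decision tree. Approximate depth refers to the uniform distribution and any error between $e^{-k}$ and $1/8$. The exact depths were already known [2, 7].*

## 6 Conclusion and future work

We have shown that a DNF whose induced matchings have at most $k$ edges can be evaluated with $O(k/\delta)$ tests on $\delta$-smooth data, except with probability $e^{-k}$. For constant $\delta$, no family of models based on this criterion can gain more than $e^{-k}$ in accuracy over decision trees of depth $O(k)$. Interpretable classifiers that are far from all such trees do exist. Capturing them will require a different guarantee of interpretability.

This conclusion is asymptotic. We have not optimised the constant $150$, and our bound gives no information for the values $k\le6$ used in the experiments of [7]. It would be interesting to know how close the best constant is to the value $1$ of Example 1. In addition, the tree of Theorem 1 depends on the distribution and is obtained from a fixed point. We do not know whether a tree of similar depth can be built in polynomial time.

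Finally, we have not closed the gap of $\log\log k$ between the exponents in Theorem 2. We suspect that the lower bound is the correct one.
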